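# Identifiability of Causal Autoregressive Flows from Three Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine autoregressive flows can be read as causal models in which the cause sets both the location and the scale of the effect. Khemakhem et al. (2021) showed that with Gaussian noise the causal direction is identifiable outside two explicit families. We give a short, self-contained proof of this theorem, including the complete description of both families. The joint density on three parallel lines determines the whole forward model by an explicit formula, and a single coefficient then separates the two families. The proof uses no derivatives and no theorem on functional equations, and it needs only continuity in place of two derivatives.

## 1 INTRODUCTION

Deciding which of two variables causes the other is a basic task in the empirical sciences, and often only observational data are available. Since an unrestricted model can be fitted in either direction (Hyvärinen and Pajunen, 1999), causal discovery relies on model classes for which this is provably exceptional. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009) and post-non-linear models (Zhang and Hyvärinen, 2009).

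Khemakhem et al. (2021) added affine autoregressive flows with Gaussian noise to this list. Their proof differentiates the log-likelihood four times, solves the resulting equations, substitutes the solutions back, and matches monomials in three separate cases. A shorter route is available from the older theory of distributions with normal conditionals (Castillo and Galambos, 1989; Arnold et al., 2001). It classifies the joint densities by solving a functional equation.

In this note we show that neither the differential equations nor the functional equation has to be solved. First, we express the mean, the scale and the density of the cause through three slices of the joint density, which already gives identifiability. Second, we obtain both exceptional families, with their parameter constraints, by comparing one coefficient. Finally, we show that three slices is the smallest number that works. The complete proof consists of Section 2 and Appendix A.

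## 2 PRELIMINARIES

Throughout, a *quadratic* is a real polynomial of degree at most two, and a *linear* function is one of degree at most one. Gaussian variables have positive variance.

### 2.1 Affine Flows as Structural Equation Models

A bivariate affine autoregressive flow with ordering $x_1\to x_2$ is the model

$$x_1=e^{s_1}z_1+t_1,\qquad x_2=e^{s_2(x_1)}z_2+t_2(x_1),\tag{1}$$

where $z_1,z_2$ are independent, $s_1,t_1$ are constants, and $s_2,t_2$ are continuous on $\mathbb R$. Suppose that $z_2\sim\mathcal N(\mu,\sigma^2)$. With $(x,y)=(x_1,x_2)$, $f=t_2+\mu e^{s_2}$ and $v=\sigma e^{s_2}$, we obtain the *forward model*

$$y=f(x)+v(x)\,n,\qquad n\sim\mathcal N(0,1)\text{ independent of }x.\tag{2}$$

A *backward model* is a representation of the same distribution as

$$x=g(y)+w(y)\,m,\qquad m\sim\mathcal N(0,1)\text{ independent of }y.\tag{3}$$

Here $f,g$ and $v,w>0$ are continuous on $\mathbb R$. Appendix B removes even this requirement.

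### 2.2 The Joint Density

Suppose that both models hold. Each marginal is then a mixture of Gaussians, so it has a positive density. With $\varphi$ the standard Gaussian density, the joint density satisfies

$$p(x,y)=\frac{p_x(x)}{v(x)}\,\varphi\!\left(\frac{y-f(x)}{v(x)}\right)=\frac{p_y(y)}{w(y)}\,\varphi\!\left(\frac{x-g(y)}{w(y)}\right)\tag{4}$$

almost everywhere.

As in the original proof, we use (4) at every point. To justify this, fix a $y$ for which it holds for almost all $x$, and solve for $p_x$. This shows that $p_x$ has a positive continuous version, and the same goes for $p_y$. With these versions the two products are continuous, so they agree everywhere.

## 3 IDENTIFIABILITY FROM THREE SLICES

### 3.1 Identifiability of the Causal Ordering

We first state the result in the language of flows. The detailed form, which lists the exceptions, is Theorem 2 in Appendix A.

**Theorem 1 (Identifiability).** *Consider the flow (1) with $z_2$ Gaussian and $t_2$ non-linear. Suppose that either*

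*(a) $z_2$ has mean zero and $t_2$ is injective, or*

*(b) $z_1$ is Gaussian.*

*Then no backward model exists. In particular, no affine flow with Gaussian noise and the opposite ordering generates the same distribution.*

Theorem 1 of Khemakhem et al. (2021) assumes that both noise variables are Gaussian and that $t_2$ is non-linear and invertible, so part (b) covers it. Their statement ends with a sentence on additive flows with arbitrary noise, which they attribute to Hoyer et al. (2009) and do not prove. We leave that sentence out because it is false without further hypotheses (see Appendix C).

### 3.2 Reading the Model off the Density

Consider the three slices $\ell_k(x)=\log p(x,k)$ for $k=-1,0,1$. The first product in (4) gives

$$\frac1{v^2}=2\ell_0-\ell_1-\ell_{-1},\qquad \frac f{v^2}=\frac{\ell_1-\ell_{-1}}2.\tag{5}$$

The second product says that each $\ell_k$ is a quadratic. So $f$ is a quotient of two quadratics. The denominator is positive everywhere, and therefore has degree zero or two. Such a quotient is either linear or has the same limit, possibly infinite, at $+\infty$ and $-\infty$. It cannot be both non-linear and injective.

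This proves Theorem 1(a). Appendix A obtains all the remaining conclusions by also reading $p_x$ off the middle slice.

## 4 DISCUSSION

Models (2) and (3) hold together exactly when both families of conditional distributions are normal. Such distributions go back to Bhattacharyya (1943). They were characterized by Castillo and Galambos (1989) and illustrated by Gelman and Meng (1991), and Arnold and Strauss (1991) extended the characterization to exponential families. The survey of Arnold et al. (2001) covers this work. Both exceptional families belong to that literature, as does the fact behind Theorem 1(b), that a normal marginal forces joint normality.

That literature also provides the simplest earlier proof we know. It writes the logarithm of (4) in the form $\sum_i a_i(x)b_i(y)=0$ and applies the general solution of this equation (see Aczél, 1966). The result is a joint density parametrized by a $3\times3$ matrix, from which the conditional moments, the marginals and the admissible matrices are then computed.

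Our proof replaces the general solution by the explicit formula (9), and it does not pass through a parametrization of the joint density. The three unknown functions are chosen so that their being quadratics is already the required form of $f$, $v$ and $p_x$. Theorem 1(a) then needs no comparison of coefficients, and the full theorem needs one.

Evaluation at finitely many points is not a new device. It is the usual interpolation argument for functions that are polynomials of bounded degree in each variable, and it underlies the solution of the functional equation above. Besag (1974) used a related evaluation at reference values for conditionally specified models. Our contribution is to reduce the whole theorem to one explicit use of this device. The saving over the classical route is accordingly more modest than the saving over the original proof.

Within causal discovery, the closest work is that of Bodik and Chavez-Demoulin (2023). They treat the Gaussian case for twice differentiable $f$ and $v$. For exponential families, they relate non-identifiability to sufficient statistics, using a functional-equation lemma that needs no differentiability. Yin et al. (2024) and Chikahara (2026) build multivariate results on the Gaussian theorem. For general noise, Immer et al. (2023) and Xia et al. (2026) give conditions in terms of differential equations. Our argument does not address that setting.

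## 5 CONCLUSION

A Gaussian affine causal model is determined by three slices of its joint density, and a backward model makes their logarithms quadratic. Identifiability follows at once. The two exceptional families correspond to the two kinds of positive quadratic: the constants, and those with negative discriminant.

# Appendix

## A Proof of the identifiability theorem

We keep the terminology and the parameter names of Khemakhem et al. (2021).

**Definition 1.** A density $p_x$ is *strictly log-mix-rational-log* if

$$\log p_x(x)=-\tfrac12\delta x^2+\delta_0x+\frac{(\alpha_0x^2+\beta_0x+\gamma_0)^2}{2(\alpha x^2+\beta x+\gamma)}-\tfrac12\log(\alpha x^2+\beta x+\gamma)+\text{const}\tag{6}$$

for real parameters with $\alpha,\gamma,\delta>0$, $\beta^2<4\alpha\gamma$ and $\alpha_0^2<\alpha\delta$.

**Theorem 2 (Khemakhem et al., 2021, Theorem 2).** *A distribution that satisfies both (2) and (3) falls under one of two scenarios.*

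1. *There are everywhere positive polynomials $Q,\tilde Q$ of degree exactly two, and quadratics $P,\tilde P$, with $(v^2,f)=(1/Q,\,P/Q)$ and $(w^2,g)=(1/\tilde Q,\,\tilde P/\tilde Q)$. Both marginals are strictly log-mix-rational-log. The scales $v,w$ tend to $0$ at $\pm\infty$, and each of $f,g$ has the same finite limit at $+\infty$ as at $-\infty$. None of $f,v,g,w$ is injective.*
2. *Both scales $v,w$ are constant, both means $f,g$ are linear, and both marginals are Gaussian.*

The original statement prints $v$ and $w$ in place of $v^2$ and $w^2$ in scenario 1. This is a misprint, since the original proof also derives the squares.

*Proof.* Define three functions $Q,P,R$ of $x$ by

$$v^2=\frac1Q,\qquad f=\frac PQ,\qquad \log p_x=-\frac R2+\frac{P^2}{2Q}-\frac12\log Q.\tag{7}$$

Define $\tilde Q,\tilde P,\tilde R$ from $w,g,p_y$ in the same way. With $H=-2\log p-\log2\pi$, equation (4) reads

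$$H(x,y)=Q(x)\,y^2-2P(x)\,y+R(x)=\tilde Q(y)\,x^2-2\tilde P(y)\,x+\tilde R(y).\tag{8}$$

Setting $y=0,\pm1$ in the first expression gives

$$R=H(\cdot,0),\qquad P=\frac{H(\cdot,-1)-H(\cdot,1)}4,\qquad Q=\frac{H(\cdot,1)+H(\cdot,-1)}2-H(\cdot,0).\tag{9}$$

By the second expression, each slice $H(\cdot,y)$ is a quadratic. Hence so are $Q,P,R$, say

$$Q=\alpha x^2+\beta x+\gamma,\qquad P=\alpha_0x^2+\beta_0x+\gamma_0,\qquad R=\delta x^2-2\delta_0x+c.$$

The last equation in (7) is now exactly (6). Comparing the coefficients of $x^2$ in (8) gives

$$\tilde Q(y)=\alpha y^2-2\alpha_0y+\delta.\tag{10}$$

Thus $Q=1/v^2$ and $\tilde Q=1/w^2$ are everywhere positive quadratics with the same second-order coefficient $\alpha$. In particular $\alpha\ge0$ and $\gamma,\delta>0$. Exchanging the roles of $x$ and $y$ leaves $\alpha$ unchanged, so in each case below it suffices to prove the claims about $f,v,p_x$.

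**First case: $\alpha>0$.** Since $Q$ and $\tilde Q$ have no real root, $\beta^2<4\alpha\gamma$ and $\alpha_0^2<\alpha\delta$. So $p_x$ satisfies Definition 1. By (7), $v\to0$ and $f\to\alpha_0/\alpha$ at both ends of the line. Neither function is injective, because a continuous injective function on $\mathbb R$ is strictly monotone. This is scenario 1.

**Second case: $\alpha=0$.** An everywhere positive linear function is constant, so $\beta=\alpha_0=0$. By (7), $v$ is constant, $f$ is linear and $\log p_x$ is a quadratic, so the density $p_x$ is Gaussian. This is scenario 2. ∎

*Proof of Theorem 1.* Part (a) was proved in Section 3.2. For part (b), suppose that a backward model exists. As $p_x$ is Gaussian, (7) shows that $\log Q$ is a rational function. If $\alpha>0$, then $\log Q(x)\to\infty$ and $x^{-1}\log Q(x)\to0$ as $x\to\infty$, which no rational function can do. So scenario 2 holds. Then $s_2$ is constant and $t_2=f-\mu e^{s_2}$ is linear, contrary to the hypothesis. ∎

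Scenario 1 does occur: the density $p\propto\exp\{-(x^2+y^2+x^2y^2)/2\}$ has $f=g=0$ and $v(u)=w(u)=(1+u^2)^{-1/2}$ (cf. Gelman and Meng, 1991). This example also confirms that the squares belong in the statement.

## B Three Gaussian slices suffice, and two do not

The results of this appendix are not needed for Theorems 1 and 2. They show how little of the backward model the argument uses.

**Proposition 1.** *Suppose that (2) holds with $f$ and $v>0$ merely measurable, and that $x$ has a density. Let $p$ be the first product in (4). Suppose that for three distinct values of $y$, the slice $p(\cdot,y)$ is almost everywhere a positive multiple of a Gaussian density. Then $f,v$ agree almost everywhere with continuous functions, the latter positive, and a backward model with continuous $g$ and $w>0$ exists.*

*Proof.* The hypothesis gives $p_x>0$ almost everywhere, so (7) defines $Q,P,R$ almost everywhere. Evaluating $H=Qy^2-2Py+R$ at the three values gives an invertible Vandermonde system. Hence $Q,P,R$ agree almost everywhere with quadratics, and we replace them by these. Collecting powers of $x$ defines quadratics $\tilde Q,\tilde P,\tilde R$ for which (8) holds.

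For almost every $y$, the function $e^{-H(\cdot,y)/2}$ is integrable. For such $y$ we have $\tilde Q(y)>0$, and integration over $x$ gives

$$p_y=\tilde Q^{-1/2}\exp\!\Big(\frac{\tilde P^2}{2\tilde Q}-\frac{\tilde R}2\Big)\ \ge\ \tilde Q^{-1/2}e^{-\tilde R/2}.$$

A real root $y_0$ of $\tilde Q$ would be a double root. Near it, $p_y$ would be bounded below by a positive multiple of $1/|y-y_0|$, which is not integrable. So $\tilde Q>0$ everywhere, and likewise $Q>0$ everywhere. Now (7) and its backward counterpart give the required continuous functions. ∎

If (2) and (3) both hold with measurable functions, then by Fubini's theorem almost every slice satisfies the hypothesis of Proposition 1. Conditional means and variances are unique up to null sets. Theorem 2 therefore holds for measurable $f,v,g,w$, after these are modified on null sets.

Two slices are not enough. In (7), take

$$Q=2+\frac1{1+x^2},\qquad P=x,\qquad R=x^2-Q+c.$$

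Then $\log p_x\le-x^2/4+\text{const}$, so $c$ can be chosen to make $p_x$ a probability density. The slices $H(x,\pm1)=x^2\mp2x+c$ give Gaussian conditionals. However, $1/v^2=Q$ is not a polynomial, so by Theorem 2 there is no backward model.

## C Additive flows are not identifiable for every noise distribution

Hoyer et al. (2009) prove that additive noise models with smooth positive densities are *generically* identifiable, and Zhang and Hyvärinen (2009) describe the smooth exceptions. The following example shows that a non-linear invertible link does not give identifiability for all noise distributions.

Let $t(x)=-x+\frac12\sqrt{1+x^2}$. Its derivative lies in $(-\frac32,-\frac12)$, so $t$ is a smooth, non-linear, decreasing bijection of $\mathbb R$. Consider

$$p(x,y)\ \propto\ e^{-x-y}\,\mathbf 1\{y>t(x)\}\ =\ e^{-x-y}\,\mathbf 1\{x>t^{-1}(y)\}.$$

Integration over $y$ gives $\exp(-\frac12\sqrt{1+x^2})$, so $p$ can be normalized. Given $x$, the residual $y-t(x)$ is standard exponential. Given $y$, so is $x-t^{-1}(y)$. Hence an additive flow with independent noise generates this distribution in either ordering.
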